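# Competing with the Best Online Algorithm for Unrelated Machine Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online load balancing on $m$ unrelated machines when the prediction is a distribution over sequences of $n$ jobs. The distribution has finite support, but jobs may be large and arbitrarily correlated. We compare with the best online algorithm that knows the distribution and has unlimited computing power. First, we achieve an expected makespan within a factor $O\left(\frac{\log\log m}{\log\log\log m}\right)$ of this benchmark. The running time is polynomial if the distribution is an explicit list of instances, and quasi-polynomial if it is given by a conditional sampler. For independent jobs, $\mathrm{poly}(m)\log n$ sample instances can replace the sampler. Second, we show that the factor is optimal up to a constant, unless NP has randomized quasi-polynomial time algorithms. This holds even for independent unit jobs on which some online algorithm always has makespan 1. So, under this assumption, the online rounding ratio of Li and Xian (2021) is also the computational limit on using a distributional prediction. The main step of our upper bound is a quasi-polynomial time approximation scheme for the best fractional online algorithm, given a conditional sampler.

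## 1. Introduction

An algorithm with predictions uses past instances to make better decisions on the next one. The most that past instances can reveal is the distribution that generates them. The best possible outcome of learning is therefore the optimal online algorithm for that distribution. We ask how close an efficient algorithm can come to it.

We answer this question for *unrelated machine* load balancing. Jobs arrive one at a time, and job $j$ announces its processing time $p_{i,j}$ on each of the $m$ machines. It must be placed immediately and permanently. The objective is the makespan, that is, the largest machine load. Without predictions, the optimal competitive ratio is $\Theta(\log m)$ (Azar et al., 1995; Aspnes et al., 1997).

Lattanzi et al. (2020) proposed a two-step method: use predicted machine weights to build a fractional assignment, and round it online. Li & Xian (2021) extended the first step to unrelated machines. For the second step they obtained the ratio $O(\alpha(m))$, where
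$$\alpha(m):=\frac{\log\log m}{\log\log\log m}.$$
This matches a lower bound of Lattanzi et al. That lower bound concerns only algorithms that round an adversarially chosen fractional assignment. It leaves open whether some other use of predictions loses only a constant factor.

**Learning with Large and Correlated Jobs** The learning results of Lavastida et al. (2020) and Li & Xian (2021) assume that jobs are independent and small relative to the optimum. Without these assumptions, even complete knowledge of the distribution does not bring us close to the offline optimum. The loss can be $\Omega(\log m)$ for correlated jobs (Azar et al., 1995) and $\Omega(\log\log m)$ for i.i.d. unit jobs (Azar et al., 1999).

Other distributions allow a constant ratio, and a learning algorithm should benefit when this happens. We therefore compare with $\mathrm{ON}(\mathcal D)$, the smallest expected makespan of any online algorithm on the distribution $\mathcal D$.

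### 1.1. Our Results

**Approximating the Best Online Algorithm** For every finitely supported $\mathcal D$, we achieve expected makespan $O(\alpha(m))\cdot\mathrm{ON}(\mathcal D)$ (Theorem 2.2). To our knowledge, the best previous guarantee for general distributions was the worst-case ratio $O(\log m)$.

Our algorithm takes polynomial time when $\mathcal D$ is an explicit list of instances. It takes time $(mn)^{O(\log^3 m)}$ when $\mathcal D$ is given by a *conditional sampler*, which extends a prefix of the input to a random complete instance. For independent jobs, the latter algorithm needs only $\mathrm{poly}(m)\log n$ sample instances, with no assumption on job sizes. Both algorithms remain $O(\log m)$-competitive when the prediction is wrong.

**A Matching Hardness Result** Unless NP has randomized quasi-polynomial time algorithms, no quasi-polynomial time algorithm achieves a factor $o(\alpha(m))$ (Theorem 2.3). This applies to every algorithm, whether or not it uses weights or rounding. In contrast, the offline problem has a 2-approximation (Lenstra et al., 1990).

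The hardness holds even when a prediction with one number per machine always gives makespan 1. Thus short descriptions and small sample complexity do not make a prediction efficiently learnable.

Our reduction places a Label Cover instance inside a recursive construction like the one behind the rounding lower bound. If the instance is satisfiable, its solution tells the algorithm which machine to reserve for each job. Otherwise, random arrivals force some machine to receive a job at every level of the recursion.

**An Approximation Scheme for Fractional Assignments** Given a conditional sampler, we approximate the best fractional online algorithm within $1+\epsilon$, in quasi-polynomial time for fixed $\epsilon$ (Theorem 2.4).

We run multiplicative weights separately in every scenario. The price of a machine is the conditional expectation of its weight, estimated by recursive simulation. Each round adds one level to the recursion, so we can afford only polylogarithmically many rounds. This requires each round to have small load in *every* scenario, which we ensure by adding a worst-case potential to the prices.

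### 1.2. Related Work

The best online algorithm has been used as a benchmark for matching and allocation with independent arrivals (Papadimitriou et al., 2021; Braun et al., 2024). Those problems admit constant-factor approximations, and Papadimitriou et al. proved hardness for some constant factor.

Work on load balancing with stochastic arrivals has mostly compared with the offline optimum. Bansal et al. (2026) obtained the ratio $O(\log\log m)$ for i.i.d. edges of a known graph. Cheng, Jia and Peng obtained it for known i.i.d. jobs on unrelated machines, as reported by Ayvazo & Cohen (2027), who study unknown i.i.d. jobs. For small independent jobs, near-optimal assignments can be learned from few samples (Cohen & Panigrahi, 2023; Faw et al., 2026). These results use a stronger benchmark than ours and a narrower class of distributions. Eliáš et al. (2024) study predictions given as a list of candidate instances. Kesselheim et al. (2026) treat arbitrary distributions and recover the ratio $O(\log m)$. Their analysis also uses conditional expectations of a dual vector.

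Swamy & Shmoys (2012) approximate multistage stochastic programs with a constant number of stages. The idea of evaluating a first-order method recursively, only at the histories where it is needed, is due to Cetin et al. (2025) and Zhang & Jaillet (2025). Their guarantees are additive, whereas we need a multiplicative guarantee on the maximum load. We also use multiplicative weights (see Arora et al., 2012), the exponential potential of Aspnes et al. (1997), and the filtering step of Lin & Vitter (1992). Our encoding of conflicting labels as shared machines is in the spirit of the congestion hardness of Chuzhoy & Naor (2006).

## 2. Preliminaries and Formal Statements of Our Results

### 2.1. Problem Definition and Notations

Let $M$ be the set of $m$ machines, with $m$ larger than a suitable constant. An *instance* $\omega$ is a sequence of $n\ge2$ jobs. Job $j$ is a vector $(p_{i,j})_{i\in M}\in(0,\infty]^M$ with at least one finite entry. Machine $i$ is *eligible* for $j$ if $p_{i,j}<\infty$. We write $\omega_{\le j}$ for the first $j$ jobs.

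The instance is drawn from a distribution $\mathcal D$ whose support is finite but may be arbitrarily large. We denote by $\mathrm{ON}(\mathcal D)$ the minimum expected makespan of an online algorithm for $\mathcal D$, with no restriction on computation. A deterministic algorithm attains this minimum. Finite input numbers are rational, and running times omit polynomial factors in their bit length.

We consider two kinds of access to $\mathcal D$.

- An *explicit list* gives every instance in the support, together with its probability.
- A *conditional sampler* is an oracle $\mathrm{Ext}$ together with a source of independent random seeds $\xi$. For every prefix $\omega_{\le j}$ of positive probability, $\mathrm{Ext}(\omega_{\le j},\xi)$ is a complete instance distributed as $\mathcal D$ conditioned on that prefix. A seed may be reused with different prefixes.

If jobs are independent, a sample instance can serve as a seed: $\mathrm{Ext}$ replaces its first $j$ jobs by $\omega_{\le j}$. This requires no other knowledge of $\mathcal D$.

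### 2.2. Online Rounding

A fractional assignment $x$ gives each job $j$ a probability vector $(x_{i,j})_i$ over its eligible machines. Sums involving $x$ range over eligible pairs only. Define
$$\mathrm{mspn}(x):=\max\Big\{\max_i\sum_j p_{i,j}x_{i,j},\ \max_{i,j:\,x_{i,j}>0}p_{i,j}\Big\}.$$

**Theorem 2.1** (Li & Xian, 2021, Theorem 2.2 and Section 4)**.** *Suppose $T$ is given in advance, and a fixed fractional assignment $x$ with $\mathrm{mspn}(x)\le T$ is revealed online. A polynomial time randomized online algorithm produces an assignment of makespan $O(\alpha(m))\cdot T$ with probability at least $1-1/m$.*

Li and Xian take $T=\mathrm{mspn}(x)$. An upper bound suffices, since a fictitious last job can raise the fractional load of one machine to exactly $T$.

### 2.3. The Approximation Threshold

**Theorem 2.2.** *For every finitely supported $\mathcal D$, a randomized online algorithm achieves expected makespan $O(\alpha(m))\cdot\mathrm{ON}(\mathcal D)$*

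1. *in polynomial time, given an explicit list;*
2. *in time $(mn)^{O(\log^3m)}$ with $\mathrm{poly}(m)\log n$ seeds, given a conditional sampler. For independent jobs, this many sample instances suffice.*

*In both cases the algorithm is also $O(\log m)$-competitive against the offline optimum on every input, even if the list or sampler is wrong.*

**Theorem 2.3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,N})$. There is a constant $c_0>0$ such that no randomized online algorithm, running in time quasi-polynomial in the description of $\mathcal D$, guarantees expected makespan at most $c_0\,\alpha(m)\cdot\mathrm{ON}(\mathcal D)$ for all large $m$. This holds for $p_{i,j}\in\{1,\infty\}$, even if the guarantee is required only when $\mathrm{ON}(\mathcal D)=1$, and in each of the following cases:*

1. *$\mathcal D$ is given as an explicit list;*
2. *jobs are independent, and the distribution of each job is listed explicitly.*

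*Under the weaker assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial time algorithm achieves a constant factor in either case.*

Both descriptions yield an efficient conditional sampler. So, under its assumption, Theorem 2.3 matches both parts of Theorem 2.2. We do not know whether the second part of Theorem 2.2 can be achieved in polynomial time.

### 2.4. Fractional Vector Load Balancing

Our fractional algorithm works in a more general setting with $d\ge2$ resources. Request $j$ lists at most $d$ nonzero vectors in $\mathbb R_{\ge0}^d$. The algorithm immediately picks a point $y_j$ in their convex hull $P_j$, and its cost is $\|\sum_jy_j\|_\infty$. Fractional load balancing is the case where the listed vectors are the scaled unit vectors $p_{i,j}e_i$. Let $\mathrm{FON}(\mathcal D)$ be the minimum expected cost of an online algorithm.

**Theorem 2.4.** *Given $\epsilon\in(0,1]$ and a conditional sampler for a finitely supported distribution $\mathcal D$ over sequences of $n$ requests, an online algorithm achieves expected cost at most $(1+\epsilon)\mathrm{FON}(\mathcal D)$. It uses $\mathrm{poly}(d/\epsilon)\log n$ seeds and runs in time $(nd/\epsilon)^{O(\epsilon^{-3}\log^3(d/\epsilon))}$.*

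**Organization** Section 3 proves Theorem 2.4, and Section 4 uses it to prove Theorem 2.2. Section 5 proves Theorem 2.3 and can be read independently.

## 3. $(1+\epsilon)$-Approximate Fractional Online Algorithm: Proof of Theorem 2.4

We assume that $1/\epsilon$ is an integer and prove the ratio $1+11\epsilon$. Rescaling $\epsilon$ then gives the theorem.

### 3.1. Following Prices with Bounded Load

Algorithm 1 receives a price vector $c_j\in[0,1]^d$ with each request. It pays almost as little as any solution of load at most $B$, and its own load is bounded whatever the prices are.

**Algorithm 1** $\mathrm{Follow}(B,\delta)$, for $B>0$ and $\delta\in(0,1]$

1. Set $\psi_i\leftarrow\delta B/d$ for every $i\in[d]$.
2. For each arriving pair $(P_j,c_j)$:
   - Choose a vertex $y_j$ of $P_j\cap[0,B]^d$ that minimizes $\langle c_j+\frac{\psi}{2B},\,y_j\rangle$, breaking ties by a fixed rule.
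   - Set $\psi_i\leftarrow\psi_i\left(1+\frac{y_{j,i}}{2B}\right)$ for every $i\in[d]$.

**Lemma 3.1.** *Suppose $y_j^*\in P_j$ for all $j$, and $\|\sum_jy_j^*\|_\infty\le B$. Then $\mathrm{Follow}(B,\delta)$ is well defined, and*
$$\sum_j\langle c_j,y_j\rangle\le\sum_j\langle c_j,y_j^*\rangle+\delta B,\qquad \Big\|\sum_jy_j\Big\|_\infty\le4B\ln\frac{4d^2}{\delta}.$$

*Proof.* Each $y_j^*$ lies in $P_j\cap[0,B]^d$, so this set is nonempty. Let $\psi^j$ be the vector after request $j$, and let $\psi^{\rm end}$ be the final vector. Request $j$ increases $\|\psi\|_1$ by exactly $\langle\psi^{j-1},y_j\rangle/(2B)$. By the choice of $y_j$, and since $\psi^{j-1}\le\psi^{\rm end}$,
$$\langle c_j,y_j\rangle+\|\psi^j\|_1-\|\psi^{j-1}\|_1\le\langle c_j,y_j^*\rangle+\frac{\langle\psi^{\rm end},y_j^*\rangle}{2B}.$$
Summed over $j$, the last term is at most $\|\psi^{\rm end}\|_1/2$. As $\|\psi^0\|_1=\delta B$, we get
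$$\sum_j\langle c_j,y_j\rangle+\tfrac12\|\psi^{\rm end}\|_1\le\sum_j\langle c_j,y_j^*\rangle+\delta B.$$
This proves the first inequality.

The right side is at most $dB+\delta B\le2dB$, so $\psi_i^{\rm end}\le4dB$ for every $i$. Since $1+z\ge e^{z/2}$ on $[0,1]$, we also have $\psi_i^{\rm end}\ge\frac{\delta B}{d}\exp\big(\sum_jy_{j,i}/(4B)\big)$. Comparing these bounds gives the second inequality. □

### 3.2. Phases and a Bounded Benchmark

Let $o_j>0$ be the offline optimum of the first $j$ requests. It is computed from $\omega_{\le j}$ by a linear program. Write $o=o(\omega):=o_n$, and note that $\mathbb E[o]\le\mathrm{FON}(\mathcal D)$.

Request $j$ belongs to *phase* $\kappa\in\mathbb Z$ if $2^{\kappa-1}<o_j\le2^\kappa$. The requests of phase $\kappa$ form an interval and have an offline solution of cost at most $2^\kappa$. Set
$$W:=\frac{4\lceil\ln(4d^2)\rceil}{\epsilon},\qquad B_\kappa:=2W\cdot2^\kappa,\qquad\delta:=\frac{\epsilon}{8W},\qquad\rho:=32W\Big\lceil\ln\frac{4d^2}{\delta}\Big\rceil.$$
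Summing over the nonempty phases gives $\sum_\kappa2^\kappa\le4o$, and hence
$$\sum_\kappa B_\kappa\le8W\cdot o.\tag{1}$$

An optimal online algorithm may have very large load in unlikely scenarios. We first remove this behavior.

**Lemma 3.2.** *There is a deterministic online algorithm $y^*$ with expected cost at most $(1+2\epsilon)\mathrm{FON}(\mathcal D)$ such that, on every instance in the support and for every $\kappa$,*
$$\Big\|\sum_{j\text{ in phase }\kappa}y_j^*\Big\|_\infty\le B_\kappa.$$

*Proof.* Let $y^\circ$ be an optimal deterministic online algorithm, simulated on the whole input. In phase $\kappa$, copy $y^\circ$ until doing so would make the load from this phase exceed $W2^\kappa$. From that request to the end of the phase, use a new copy of $\mathrm{Follow}(2^\kappa,1)$ with zero prices. By Lemma 3.1, this copy adds load at most $4\ln(4d^2)2^\kappa\le\epsilon W2^\kappa$. So the load from the phase is at most $B_\kappa$.

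If no switch occurs, then $y^*=y^\circ$. Otherwise, let $\kappa'$ be the last phase with a switch. The cost of $y^\circ$ exceeds $W2^{\kappa'}$, and all copies of $\mathrm{Follow}$ together add at most $2\epsilon W2^{\kappa'}$. Thus $y^*$ costs at most $1+2\epsilon$ times as much as $y^\circ$ on every instance in the support. □

We use $y^*$ only in the analysis. Write $L^*:=\sum_jy_j^*$.

### 3.3. The Algorithm

Set
$$R:=\Big\lceil\frac{\rho\ln d}{\epsilon^2}\Big\rceil,\qquad\theta:=\frac{\epsilon}{4d\rho},\qquad s:=\Big\lceil\frac{\ln(2dn/\theta)}{2\theta^2}\Big\rceil.$$
Before any request arrives, draw independent seeds $\xi_{r,k}$ for $r\in[R]$ and $k\in[s]$. Given the seeds, we define deterministic online algorithms $y^1,\dots,y^R$ by induction. Let $L^r(\omega):=\sum_jy_j^r$ be the final load vector of $y^r$ on a complete instance $\omega$.

Suppose $y^1,\dots,y^{r-1}$ are defined. Round $r$ has three steps.

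**Step 1: weights.** For each complete instance $\omega$, let $\eta(\omega):=\epsilon/(\rho\,o(\omega))$ and
$$w_i^r(\omega):=\prod_{r'<r}\big(1+\eta(\omega)L_i^{r'}(\omega)\big),\qquad g^r(\omega):=\frac{w^r(\omega)}{\|w^r(\omega)\|_1}.$$

**Step 2: prices.** For each prefix $\omega_{\le j}$, let
$$c_j^r:=\frac1s\sum_{k=1}^sg^r\big(\mathrm{Ext}(\omega_{\le j},\xi_{r,k})\big).$$

**Step 3: decisions.** In each phase $\kappa$, the algorithm $y^r$ runs a new copy of $\mathrm{Follow}(B_\kappa,\delta)$ with prices $c_j^r$.

The function $g^r$ depends only on the seeds of rounds before $r$. The decision $y_j^r$ depends only on $\omega_{\le j}$ and the seeds of rounds up to $r$, so $y^r$ is an online algorithm. Our final algorithm answers request $j$ with
$$\bar y_j:=\frac1R\sum_{r=1}^Ry_j^r\in P_j.$$

**Running Time** Let $\tau_r$ bound the time needed to run $y^1,\dots,y^r$ on one complete instance. We run the first $r-1$ algorithms on that instance and on $ns$ sampled extensions, and solve polynomially many linear programs. Thus
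$$\tau_r\le(ns+1)\big(\tau_{r-1}+\mathrm{poly}(n,d,1/\epsilon)\big).$$
All numbers have polynomial bit length, because each $y_j^r$ is a vertex of a polytope that does not depend on the prices. We have $R=O(\epsilon^{-3}\log^3(d/\epsilon))$ and $Rs=\mathrm{poly}(d/\epsilon)\log n$. This gives the stated bounds on time and seeds.

### 3.4. Analysis

Apply Lemma 3.1 in each phase, comparing with $y^*$, and sum using (1). For every instance in the support and every choice of seeds,
$$\|L^r\|_\infty\le\rho\,o,\qquad\|L^*\|_\infty\le\rho\,o,\tag{2}$$
$$\sum_j\langle c_j^r,\,y_j^r-y_j^*\rangle\le\epsilon\,o.\tag{3}$$

**Lemma 3.3.** *For every instance in the support and every choice of seeds,*
$$\Big\|\sum_j\bar y_j\Big\|_\infty\le(1+\epsilon)\Big(\epsilon\,o+\frac1R\sum_{r=1}^R\langle g^r,L^r\rangle\Big).$$

*Proof.* We have $\|w^1\|_1=d$ and $\|w^{r+1}\|_1=\|w^r\|_1(1+\eta\langle g^r,L^r\rangle)$. By (2), $\eta L_i^r\le\epsilon$. Also $\ln(1+z)\ge z/(1+\epsilon)$ for $z\in[0,\epsilon]$. So for every $i$,
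$$\frac{\eta}{1+\epsilon}\sum_rL_i^r\le\ln w_i^{R+1}\le\ln d+\eta\sum_r\langle g^r,L^r\rangle.$$
Divide by $\eta R$, and use $\ln d/(\eta R)\le\epsilon\,o$. □

**Lemma 3.4.** *For every $r$, we have $\mathbb E\langle g^r,L^r\rangle\le\mathbb E\|L^*\|_\infty+2\epsilon\,\mathbb E[o]$. The expectations are over the instance and the seeds.*

*Proof.* Let $\bar g_j$ be the expectation of $g^r(\omega)$ conditioned on $\omega_{\le j}$ and all seeds. The instance is independent of the seeds, so $\bar g_j$ depends only on $\omega_{\le j}$ and the seeds of rounds before $r$.

Both $y_j^r$ and $y_j^*$ are determined by $\omega_{\le j}$ and the seeds. This is where we use that the benchmark is online. It follows that
$$\mathbb E\langle g^r,L^r-L^*\rangle=\mathbb E\sum_j\langle\bar g_j,\,y_j^r-y_j^*\rangle\le\epsilon\,\mathbb E[o]+\mathbb E\sum_j\Delta_j\|y_j^r-y_j^*\|_1,$$
where $\Delta_j:=\|\bar g_j-c_j^r\|_\infty\le1$, and the inequality uses (3).

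By (2), the terms with $\Delta_j\le\theta$ sum to at most $\theta(\|L^r\|_1+\|L^*\|_1)\le2\theta d\rho\,o=\epsilon o/2$.

For the other terms, condition on $\omega$ and the seeds of rounds before $r$. Then $c_j^r$ is an average of $s$ independent vectors in $[0,1]^d$, each with mean $\bar g_j$. Hoeffding's inequality gives
$$\Pr[\Delta_j>\theta]\le2d\,e^{-2s\theta^2}\le\theta/n.$$
Each term is at most $d\rho\,o$ by (2). So these terms contribute at most $\theta d\rho\,\mathbb E[o]=\epsilon\,\mathbb E[o]/4$ in expectation.

Finally, $\langle g^r,L^*\rangle\le\|L^*\|_\infty$, since $g^r$ is a probability vector. □

By Lemmas 3.2–3.4 and $\mathbb E[o]\le\mathrm{FON}(\mathcal D)$, the expected cost of $\bar y$ is at most
$$(1+\epsilon)(1+5\epsilon)\,\mathrm{FON}(\mathcal D)\le(1+11\epsilon)\,\mathrm{FON}(\mathcal D).$$
This proves Theorem 2.4.

## 4. $O\left(\frac{\log\log m}{\log\log\log m}\right)$-Approximate Online Algorithm: Proof of Theorem 2.2

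The function $\mathrm{mspn}$ is not convex, and its final value is not known in advance. We work instead with the convex function
$$Z(x):=\max\Big\{\max_i\sum_jp_{i,j}x_{i,j},\ \max_j\sum_ip_{i,j}x_{i,j}\Big\}.$$
For an integral assignment, $Z$ equals the makespan.

**Lemma 4.1.** *A fixed fractional assignment $x$, revealed online, can be rounded online in polynomial time to expected makespan $O(\alpha(m))\cdot Z(x)$, without knowing $Z(x)$.*

*Proof.* For each job $j$, discard the machines $i$ with $p_{i,j}>2\sum_{i'}p_{i',j}x_{i',j}$. By Markov's inequality, at least half of the job remains. Rescaling gives a fractional assignment $x'$ with $\mathrm{mspn}(x')\le2Z(x)$.

Put job $j$ in group $\kappa$ if the restriction of $x'$ to the first $j$ jobs has $\mathrm{mspn}$ in $(2^{\kappa-1},2^\kappa]$. Round each group separately, using Theorem 2.1 with $T=2^\kappa$. If that algorithm is about to exceed its bound, send the current job and the rest of the group to their fastest machines.

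This fallback occurs with probability at most $1/m$. It adds load at most $mT$, because the smallest processing times of the group's jobs sum to at most its total fractional load. So group $\kappa$ has expected makespan $O(\alpha(m))2^\kappa$. The values $2^\kappa$ of the nonempty groups sum to at most $8Z(x)$. □

We use independent coins for the rounding. It remains to produce $x$ online with $\mathbb E[Z(x)]=O(\mathrm{ON}(\mathcal D))$.

### 4.1. Explicit Lists

For each distinct nonempty prefix of a listed instance, introduce variables for the fractional assignment of its last job. Each listed instance $\omega$ then has a fractional assignment $x^\omega$, read off from its prefixes. Minimizing $\sum_\omega\Pr[\omega]\,Z(x^\omega)$ is a linear program of polynomial size.

An optimal deterministic online algorithm gives a feasible solution of value $\mathrm{ON}(\mathcal D)$. We solve the program in advance and follow its solution online.

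### 4.2. Conditional Samplers

We represent the second term of $Z$ by $m^2$ additional resources, called buckets. Before the input arrives, assign each index $j\in[n]$ to an independent uniformly random bucket $b(j)$. Turn job $j$ into a request with one vector for each eligible machine $i$. This vector puts load $p_{i,j}$ on both machine $i$ and bucket $b(j)$. There are $d=m+m^2$ resources, and the cost of a fractional assignment $x$ is at least $Z(x)$. Let $\mathcal D_b$ be the resulting distribution over request sequences.

**Lemma 4.2.** $\mathbb E_b[\mathrm{FON}(\mathcal D_b)]\le2\,\mathrm{ON}(\mathcal D)$.

*Proof.* Run an optimal deterministic online algorithm for $\mathcal D$, ignoring $b$. Fix an instance. Let $T$ be the makespan, and let $a_j$ be the processing time of job $j$ on its assigned machine. Then $a_j\le T$ and $\sum_ja_j\le mT$.

Let $X$ be the sum of $a_ja_{j'}$ over ordered pairs $j\ne j'$ with $b(j)=b(j')$. Then $\mathbb E_b[X]\le(mT)^2/m^2=T^2$. The load $z$ of any bucket satisfies $z^2\le Tz+X$, so $z\le T+\sqrt X$. Hence the expected maximum load over all resources is at most $T+\mathbb E_b\sqrt X\le2T$. Now average over instances. □

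The sampler for $\mathcal D$ gives a sampler for $\mathcal D_b$. Theorem 2.4 with $\epsilon=1$ therefore produces $x$ with $\mathbb E[Z(x)]\le4\,\mathrm{ON}(\mathcal D)$, within the claimed time and number of seeds.

### 4.3. Robustness

Let $\mathcal A$ be either of the integral algorithms above. If a wrong prediction leaves its next step undefined, it uses an arbitrary eligible machine. We simulate $\mathcal A$ on the entire input, and let $T_j$ be its makespan after job $j$.

Let $\mathrm{OPT}_j$ be the offline optimum of the first $j$ jobs, and compute $\Lambda_j\in[\mathrm{OPT}_j,2\,\mathrm{OPT}_j]$ (Lenstra et al., 1990). If $T_j\le\Lambda_j\log m$, assign job $j$ as $\mathcal A$ does. Otherwise, pass it to the $O(\log m)$-competitive algorithm of Aspnes et al. (1997), which sees only the jobs passed to it.

Considering the last job of the first kind shows that those jobs create load at most $\min\{T_n,\,2\log m\cdot\mathrm{OPT}_n\}$. If $j$ is the last job of the second kind, then those jobs create load $O(\log m)\cdot\mathrm{OPT}_j$. This is $O(T_n)$, because $T_j>\log m\cdot\mathrm{OPT}_j$. The makespan is therefore $O(\min\{T_n,\ \log m\cdot\mathrm{OPT}_n\})$, which completes the proof of Theorem 2.2.

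## 5. $\Omega\left(\frac{\log\log m}{\log\log\log m}\right)$ Hardness of Approximation: Proof of Theorem 2.3

### 5.1. From Label Cover to Machine Types

A Label Cover instance consists of a bipartite graph with sides $V$ and $U$, alphabets $[K]$ and $\Sigma$, and a map $\pi_{vu}:[K]\to\Sigma$ for each edge $vu$. Maps $A:V\to[K]$ and $A':U\to\Sigma$ *satisfy* the edge $vu$ if $\pi_{vu}(A(v))=A'(u)$. We use the following standard consequence of the PCP theorem and parallel repetition.

**Theorem 5.1** (Arora et al., 1998; Raz, 1998)**.** *There is a constant $c$ with the following property. Given a 3-CNF formula $\varphi$ of size $N$ and an integer $h\ge2$, one can construct in time $N^{c\log h}$ a Label Cover instance with $K\le h^c$, in which all vertices of $U$ have the same positive degree. If $\varphi$ is satisfiable, all edges can be satisfied. Otherwise, at most a $1/h^2$ fraction can be satisfied.*

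By duplicating labels, taking disjoint copies and increasing $c$, we may assume $K\ge h$ and $|V|\ge N$. From now on, a *labeling* is a map $V\to[K]$.

Two pairs $(v,a),(v',a')\in V\times[K]$ *conflict* if either

- $v=v'$ and $a\ne a'$, or
- $\pi_{vu}(a)\ne\pi_{v'u}(a')$ for some common neighbor $u$ of $v$ and $v'$.

A *type* is a sequence $((v_1,a_1),\dots,(v_h,a_h))$ of pairwise conflicting pairs. It *agrees* with a labeling $A$ at position $\ell$ if $a_\ell=A(v_\ell)$.

Let $q$ be the number of types. Any $h$ distinct labels of a single vertex form a type. So every pair $(v,a)$ occurs at every position in some type, and
$$|V|K(K-1)\le q\le(|V|K)^h.$$
In particular, the number of $h$-tuples of labelings is $K^{h|V|}\le e^q$.

**Lemma 5.2.** *If $\varphi$ is satisfiable, there is a labeling with which every type agrees in at most one position. If $\varphi$ is unsatisfiable, then for all labelings $A_1,\dots,A_h$, some type agrees with $A_\ell$ at position $\ell$ for every $\ell\in[h]$.*

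*Proof.* If $A,A'$ satisfy all edges, then no two pairs of the form $(v,A(v))$ conflict. This proves the first statement.

For the second, let $Q_\ell(u):=\{\pi_{vu}(A_\ell(v)):v\text{ adjacent to }u\}$. If $|Q_\ell(u)|<h$, then giving $u$ its most frequent projected label satisfies more than a $1/h$ fraction of its edges. By Theorem 5.1, for each $\ell$ this happens at less than a $1/h$ fraction of $U$.

So some $u$ has $|Q_\ell(u)|\ge h$ for every $\ell$. Greedily choose distinct elements of $Q_1(u),\dots,Q_h(u)$. The pairs $(v_\ell,A_\ell(v_\ell))$ that produce them conflict pairwise, and form the required type. □

### 5.2. The Distribution

We assume that $N$ is large and
$$(h^c+3)^h\le\log N.\tag{4}$$

**Machines.** A level-0 block contains $m_0:=q$ machines, one of each type. For $\ell\in[h]$, a level-$\ell$ block is the disjoint union of $3q\,m_{\ell-1}^K$ level-$(\ell-1)$ blocks, called its children. Its number of machines is
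$$m_\ell:=3q\,m_{\ell-1}^{K+1}\le m_{\ell-1}^{K+3}.$$
The set $M$ is a single level-$h$ block. By (4) and $q\ge N$,
$$N\le m\le q^{\log N}\le e^q.\tag{5}$$

**Jobs.** Jobs arrive in stages $1,\dots,h$, in a fixed order within each stage. Stage $\ell$ has one job $(C,v)$ for every level-$(\ell-1)$ block $C$ and every $v\in V$. For each label $a\in[K]$, this job draws a uniformly random machine of $C$ whose type has $(v,a)$ at position $\ell$. The job has size 1 on these $K$ machines and size $\infty$ elsewhere. All draws are independent.

Call this distribution $\mathcal D$. Its jobs are independent, and there are at most $h|V|m/q\le m$ of them. Each has at most $m_{h-1}^K\le m$ possible values. So the job distributions can be listed in size $\mathrm{poly}(m)$.

### 5.3. Completeness

**Lemma 5.3.** *If $\varphi$ is satisfiable, some online algorithm has makespan 1 on every instance in the support of $\mathcal D$.*

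*Proof.* Take the labeling $A$ from Lemma 5.2, and send each job $(C,v)$ to the machine it drew for the label $A(v)$. If a machine receives a job in stage $\ell$, its type agrees with $A$ at position $\ell$. This holds for at most one $\ell$. Within that stage, the machine's block and type determine both $C$ and $v$. So it receives at most one job. □

This algorithm reserves each machine for at most one job index. It is therefore described by a prediction with one number per machine, as claimed in Section 1.1.

### 5.4. Soundness

For $0\le\ell\le h$, call a set $F\subseteq M$ *$\ell$-rich* if the following holds. For every level-$\ell$ block and all labelings $A_{\ell+1},\dots,A_h$, the block contains a machine of $F$ whose type agrees with $A_k$ at position $k$ for every $k>\ell$.

If $\varphi$ is unsatisfiable, then $M$ is 0-rich by Lemma 5.2. An $h$-rich set is simply a nonempty set.

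An outcome of the draws of stage $\ell$ is *forcing* for $F$ if, under every assignment of that stage's jobs, the machines of $F$ that receive a job form an $\ell$-rich set.

**Lemma 5.4.** *If $F$ is $(\ell-1)$-rich, a random outcome of stage $\ell$ is forcing for $F$ with probability at least $1-e^{-q}$.*

*Proof.* Fix a level-$\ell$ block and labelings $A_{\ell+1},\dots,A_h$. Let $F'$ be the set of machines in $F$ whose types agree with these labelings at their respective positions.

Consider a child $C$ of the block. We claim that some $v_C\in V$ has the following property: for every label $a$, the set $F'\cap C$ contains a machine with $(v_C,a)$ at position $\ell$. Otherwise, choose a missing label $A_\ell(v)$ for every $v$. Then no machine of $F\cap C$ agrees with all of $A_\ell,\dots,A_h$ at their positions, contradicting that $F$ is $(\ell-1)$-rich.

By the claim, job $(C,v_C)$ draws all its $K$ machines from $F'$ with probability at least $m_{\ell-1}^{-K}$. These events are independent over the $3q\,m_{\ell-1}^K$ children. So at least one occurs, except with probability at most $e^{-3q}$. When one occurs, every assignment places a job on a machine of $F'$ in the block.

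There are at most $e^q$ blocks by (5), and at most $e^q$ tuples of labelings. A union bound proves the lemma. □

**Lemma 5.5.** *If $\varphi$ is unsatisfiable, every online algorithm has makespan at least $h$ on $\mathcal D$ with probability at least $1/2$.*

*Proof.* Let $F_0:=M$, and let $F_\ell$ be the set of machines that receive a job in each of the stages $1,\dots,\ell$. The set $F_{\ell-1}$ is determined before stage $\ell$, and so is independent of that stage's outcome. By Lemma 5.4 and induction, $F_h$ is $h$-rich with probability at least $1-he^{-q}\ge1/2$. Every machine in $F_h$ has load at least $h$. □

### 5.5. An Explicit List

Let $S:=64h^2m$. For each stage $\ell$, sample a list $\Omega_\ell$ of $S$ independent outcomes. Let $\mathcal D'$ choose a uniformly random entry of each $\Omega_\ell$, independently. Then $\mathcal D'$ is an explicit list of at most $S^h$ instances. They all lie in the support of $\mathcal D$, so Lemma 5.3 applies to $\mathcal D'$.

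**Lemma 5.6.** *If $\varphi$ is unsatisfiable, every online algorithm that is given $\mathcal D'$ has makespan at least $h$ with probability at least $1/2$. The probability is over the lists, the instance drawn from $\mathcal D'$, and the algorithm's coins.*

*Proof.* Fix $\ell$ and an $(\ell-1)$-rich set $F$. Each entry of $\Omega_\ell$ fails to be forcing for $F$ with probability at most $e^{-q}\le\frac1{8h}$. By Hoeffding's inequality, more than a $\frac1{4h}$ fraction of the entries fail with probability at most $\exp(-2S/(8h)^2)=e^{-2m}$.

There are at most $h2^m$ pairs $(\ell,F)$. So with probability at least $7/8$, the failing fraction is at most $\frac1{4h}$ for all of them. Fix such lists. The stages of $\mathcal D'$ are independent, so the proof of Lemma 5.5 gives makespan at least $h$ with probability at least $3/4$. Finally, $\frac78\cdot\frac34>\frac12$. □

### 5.6. Choosing the Parameters

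*Proof of Theorem 2.3.* Let $h$ be the largest integer satisfying (4). Then $h=\Theta\left(\frac{\log\log N}{\log\log\log N}\right)$. We have $\log q\le h\log(|V|K)=O(h\log h\log N)$. So (5) gives
$$\log N\le\log m\le\log^3N$$
for large $N$, and hence $h=\Theta(\alpha(m))$. Both $\mathcal D$ and $\mathcal D'$ can be constructed in time $2^{\mathrm{polylog}\,N}$.

Choose $c_0$ so that $c_0\,\alpha(m)\le h/10$, and suppose an algorithm as in the theorem exists. Give it $\mathcal D'$ in case 1, or $\mathcal D$ in case 2, and run it on a random instance from that distribution. If it exceeds its time bound, assign the remaining jobs arbitrarily.

- If $\varphi$ is satisfiable, the online optimum is 1 by Lemma 5.3. By Markov's inequality, the makespan is at least $h$ with probability at most $1/10$.
- If $\varphi$ is unsatisfiable, this probability is at least $1/2$ by Lemmas 5.5 and 5.6.

A constant number of independent repetitions decides satisfiability with bounded error in time $2^{\mathrm{polylog}\,N}$, contradicting the assumption.

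For a polynomial time algorithm with constant ratio $\gamma\ge1$, take $h=\lceil10\gamma\rceil$ instead. Then (4) holds for large $N$, and $q$, $m\le q^{(K+3)^h}$ and $S^h$ are all polynomial in $N$. The same test shows that $\mathrm{NP}\subseteq\mathrm{BPP}$. □
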